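# The Exact Error Threshold for Feature Ranking by Sensitivity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurate must a trained model be before it can reveal which features matter? For recursive feature elimination by sensitivity testing (RFEST), the known guarantee requires independent features and model error below $I/(2\rho)$. Here $I$ is the smallest influence of a relevant feature, and $\rho\ge1$ measures the bias of the features. We show that a weighted flip test works at every error below $I/2$, whatever the bias. It applies to unknown product distributions and to unknown Markov random fields. For parity targets, any advantage over random guessing therefore suffices under all of these distributions. When the dependence among the features is unrestricted, a second test works at every error below $I/(1+\rho)$. Both thresholds are exact: for fixed $I<1$, every algorithm needs exponentially many examples at or above them. At distance $\tau$ from either threshold, with $\tau$ small, we determine the optimal number of labeled examples up to an absolute constant.

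## 1. Introduction

A non-linear classifier is often trained in order to find out which features determine the label. Escanilla et al. (2018) proposed treating the classifier as an imperfect membership oracle. Their algorithm, RFEST, flips one feature in every example and records the loss in performance. They proved that, for a parity target on uniform examples, any model with error below $1/2$ produces a correct ranking. Their general theorem covers arbitrary targets and product distributions, but requires error below $I/(2\rho)$.

The factor $\rho$ matters in the genomic studies that motivated RFEST. Suppose the label is a parity of variants that each occur in 5% of the population. Then $\rho=19$, and the theorem asks for a model that is more than 97% accurate. Nearby variants are also correlated, which the theorem does not allow.

This paper determines how much error can be tolerated. First, we weight each flipped example by a likelihood ratio. This raises the threshold to $I/2$, so that any accuracy above 50% suffices in the example above. Second, we cover dependent features, both with and without a model of the dependence. Third, we prove that the resulting thresholds, and the sample sizes near them, are optimal among all algorithms.

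## 2. Background

### 2.1. Relevance, Influence, and Bias

Let $X$ have distribution $D$ on $\{-1,1\}^n$, and let $Y=f(X)\in\{-1,1\}$. Write $x^j$ for $x$ with feature $j$ flipped. Feature $j$ is *pivotal* at $x$ if $f(x)\ne f(x^j)$, and *relevant* if it is pivotal somewhere. Its *influence* is $I_j=\Pr[f(X)\ne f(X^j)]$.

We call $D$ *$\rho$-bounded* if $D(x^j)\le\rho D(x)$ for all $x$ and $j$. This is the local smoothness condition of Awasthi et al. (2013). For a product distribution, it says that each value of each feature has probability at least $1/(1+\rho)$.

A model is a function $M:\{-1,1\}^n\to\{-1,1\}$ that we can evaluate anywhere. The triple $(D,f,M)$ is an *$(I,\epsilon)$-instance*, where $0<I\le 1$, if every relevant feature has influence at least $I$ and $\Pr[M(X)\ne Y]\le\epsilon$. A ranking is *correct* if it puts every relevant feature strictly above every irrelevant one. All examples are drawn independently, after $M$ has been fixed.

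### 2.2. Importance Scores and Reweighting

RFEST, permutation importance (Breiman, 2001), the holdout randomization test (Tansey et al., 2022) and floodgate (Zhang & Janson, 2020) all measure the effect of altering one input of a fixed model. They consequently share a limitation. Let the features be independent, each equal to $-1$ with probability $1/(1+\rho)$, and take

$$f(x)=x_1x_2,\qquad M(x)=x_1. \tag{1}$$

The error is only $1/(1+\rho)$. Yet altering the relevant feature 2 has no effect on $M$, so it ties with the irrelevant feature 3. To approach error $1/2$, a score must detect features that the model never reads.

Reweighting has a long history in feature selection. It underlies skewing (Page & Ray, 2003) and the decorrelated importance scores of Fröhlich et al. (2025). The ratio that we use appears in discrete Stein operators (Yang et al., 2018). The mean of our weighted score is a particular weighted generalised covariance, in the sense of Scheidegger et al. (2022), whose test has power when such a covariance is nonzero. Our contribution is a choice for which the error rate of $M$ alone guarantees this, for all relevant features and up to the best possible threshold.

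Two other results are related. For parity on uniform examples, the algorithm of Goldreich & Levin (1989) turns a weak model into a short list of candidate targets. Karakulev & Singh (2027) give minimax rates for estimating variance-based importance values over a known class of targets. We seek the exact set of relevant features of an unrestricted target.

### 2.3. Markov Random Fields

Write $\chi_U(x)=\prod_{i\in U}x_i$. A *Markov random field* of order $r$ and width $\lambda$ has

$$D(x)\propto\exp\Big(\sum_{|U|\le r}c_U\chi_U(x)\Big),\qquad \sum_{U\ni j}|c_U|\le\lambda\ \text{ for all } j.$$

It is $\rho$-bounded with $\rho=e^{2\lambda}$. Ising models are the case $r=2$. We assume neither rapid mixing nor decay of correlations.

## 3. Algorithms

### 3.1. RFEST Algorithm

On examples $(X_i,Y_i)$, $1\le i\le t$, the accuracy version of RFEST ranks features by

$$\tilde R(j)=\frac1t\sum_{i=1}^t\Big(\mathbf 1[M(X_i^j)\ne Y_i]-\mathbf 1[M(X_i)\ne Y_i]\Big).$$

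Escanilla et al. (2018, Theorem 3.1 and supplementary Theorem 1.1) show that this ranking is correct with probability $1-\delta$ when $D$ is a $\rho$-bounded product distribution,

$$\epsilon<\frac I{2\rho},\qquad\text{and}\qquad t\ge\frac{2}{(I-2\rho\epsilon)^2}\ln\frac n\delta. \tag{2}$$

### 3.2. Weighted Sensitivity Testing

Flipping moves examples from common inputs to rare ones, where $M$ may be unreliable. We compensate with a weight $u_j(x)$ that estimates $D(x^j)/D(x)$:

$$R_w(j)=\frac1t\sum_{i=1}^t\Big(u_j(X_i)\,\mathbf 1[M(X_i^j)\ne Y_i]-\mathbf 1[M(X_i)\ne Y_i]\Big). \tag{3}$$

With exact weights, a change of variables shows that the first term has mean $\Pr[M(X)\ne f(X^j)]$. The flip has passed from the model to the target, and $M$ is now judged only under the distribution on which it is accurate. The mean of the score is therefore

$$\Pr[j\text{ pivotal},\ M\text{ right}]-\Pr[j\text{ pivotal},\ M\text{ wrong}]. \tag{4}$$

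This is zero for an irrelevant feature and at least $I-2\epsilon$ for a relevant one. In example (1), feature 2 has mean score $(\rho-1)/(\rho+1)$.

> **Algorithm 1** Weighted Sensitivity Testing
>
> **Input:** a model $M$ and two independent samples, the second labeled
> 1. Estimate the weights $u_j$ from the first sample. For independent features, use $u_j(x)=\hat p_j(-x_j)/\hat p_j(x_j)$, where $\hat p_j$ is the empirical distribution of feature $j$. Use 0 if the denominator vanishes.
> 2. Compute every $R_w(j)$ on the second sample.
> 3. Rank the features by $R_w(j)$.

The algorithm evaluates $M$ at $(n+1)t$ points, as does one round of RFEST. For independent features, it needs no knowledge of $\rho$, $I$ or $\epsilon$. Our main theorem shows that a single round finds all the relevant features.

**Theorem 3.1.** *Let $(D,f,M)$ be an $(I,\epsilon)$-instance in which $D$ is an unknown $\rho$-bounded product distribution. Suppose $\tau=I-2\epsilon>0$, and let $0<\delta<1$. Then samples of size*

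$$O\!\left(\frac{\rho I}{\tau^2}\ln\frac{2n}\delta\right) \tag{5}$$

*suffice for the following to hold with probability at least $1-\delta$: every relevant feature has $R_w(j)>\tau/2$, and every irrelevant feature has $R_w(j)<\tau/2$.*

Independence is used only to estimate the weights. For a Markov random field, they can be learned by regressing each feature on the others.

**Theorem 3.2.** *The conclusion of Theorem 3.1 holds, with the number of labeled examples in (5), in each of the following cases.*

1. *$D$ is any $\rho$-bounded distribution whose ratios $D(x^j)/D(x)$ are known.*
2. *$D$ is an unknown Markov random field with known bounds $r$ and $\lambda$ on its order and width, and $\rho=e^{2\lambda}$. In this case the weights are learned from $T=O\big(r\rho^9\tau^{-4}\ln\frac{2n\rho}{\tau\delta}\big)$ unlabeled examples, in time polynomial in $n^r$ and $T$.*

Every parity has $I=1$ under every distribution. Both theorems therefore apply to parity whenever $\epsilon<1/2$.

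The Supplementary Material derives these results from a more general theorem. It allows noisy labels, and it detects any feature for which (4) is bounded away from zero, regardless of the overall error of $M$.

### 3.3. Penalized Sensitivity Testing

If we know only that $D$ is $\rho$-bounded, the weights may be impossible to learn. In that case, let $N_+(j)$ count the examples that flipping $j$ turns from correctly to incorrectly classified, and let $N_-(j)$ count the reverse. For $1\le\kappa\le\rho$, define

$$R_\kappa(j)=\frac{N_+(j)-\kappa N_-(j)}{t}.$$

Comparing discordant counts against a bound on an odds ratio is an idea from the analysis of matched pairs (Rosenbaum, 1987). The score $R_1$ is exactly $\tilde R$.

**Theorem 3.3.** *Let $(D,f,M)$ be an $(I,\epsilon)$-instance in which $D$ is any $\rho$-bounded distribution. Suppose $\tau=I-(2\rho+1-\kappa)\epsilon>0$. If $t\ge24\kappa I\tau^{-2}\ln(n/\delta)$, then ranking by $R_\kappa$ is correct with probability at least $1-\delta$.*

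Taking $\kappa=\rho$ gives the threshold $I/(1+\rho)$. Taking $\kappa=1$ recovers (2) without independence, and improves its sample size by a factor of order $1/I$.

## 4. Optimality Results

The next theorem applies to randomized algorithms with unlimited computation and the full truth table of $M$. It covers two settings:

* **(a)** $D$ is a $\rho$-bounded product distribution that is given to the algorithm. Put $K=2$.
* **(b)** $D$ is an unknown $\rho$-bounded distribution. Put $K=1+\rho$.

In each setting, $\tau=I-K\epsilon$ measures the distance from the threshold.

**Theorem 4.1.** *Let $\rho\ge1$, $0<I<1$, $0<\tau\le\min(I,1-I)/24$ and $0<\delta\le1/8$. Suppose $n\ge60(1-I)^{-2}\ln\frac{n\rho}{\tau\delta}$, and put $\epsilon=(I-\tau)/K$. In either setting, an algorithm that uses $t$ examples and ranks correctly with probability at least $1-\delta$ on every $(I,\epsilon)$-instance must have*

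$$t\ge\frac{\rho I}{20000\,\tau^2}\ln\frac n\delta.$$

**Corollary 4.2.** *Fix $\rho\ge1$ and $0<I<1$. In either setting, if $\epsilon\ge I/K$, then ranking correctly with probability $7/8$ on every $(I,\epsilon)$-instance requires $2^{\Omega(n)}$ examples.*

A $\rho$-bounded product distribution is a Markov random field of width $\frac12\ln\rho$. Setting (a) therefore also bounds the number of labels in Theorem 3.2. Table 1 collects the results.

*Table 1. Tolerable model error for fixed $I<1$. In every row, under the conditions of Theorem 4.1, the optimal number of labeled examples is $\Theta(\rho I\tau^{-2}\ln(n/\delta))$.*

| Unknown distribution | Escanilla et al. | Exact condition | $\tau$ |
|---|---|---|---|
| Product | $\epsilon<I/(2\rho)$ | $\epsilon<I/2$ | $I-2\epsilon$ |
| Markov random field | not stated | $\epsilon<I/2$ | $I-2\epsilon$ |
| Any $\rho$-bounded | not stated | $\epsilon<I/(1+\rho)$ | $I-(1+\rho)\epsilon$ |

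## 5. Discussion & Conclusion

When the distribution of each feature given the others can be learned, bias does not affect how accurate the model must be. Its whole cost is a factor $\rho$ in the number of labels. When the dependence is unrestricted, bias does lower the threshold, to exactly $I/(1+\rho)$. Under the uniform distribution the two thresholds coincide, and our lower bound shows that the error condition in (2) was already optimal there.

The sample lower bound concerns worst-case targets and errors near the threshold. Very accurate models can need fewer examples, as can special targets such as noiseless parity. Like the earlier theorem, our results use accuracy on a fresh sample. We have not analyzed the AUC version of the score or evaluated the new scores experimentally.

---

# Supplementary Material

We use Bernstein's inequality in the following form. Suppose $Z$ has variance at most $V$ and $|Z-\mathbb EZ|\le H$. Then the average of $t$ independent copies exceeds $\mathbb EZ$ by at least $s$ with probability at most

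$$\exp\left(-\frac{ts^2}{2V+2Hs/3}\right).$$

The same bound holds for the lower tail.

## S.1. Generalization of Theorems 3.1 and 3.2

In this section $D$ is arbitrary, and the label $Y\in\{-1,1\}$ may be random given $X$. Let $g:\{-1,1\}^n\to[-1,1]$ satisfy $\mathbb E[Y\mid X]=g(X)$, and define

$$A_j=\tfrac12\,\mathbb E\big[M(X)\,(g(X)-g(X^j))\big].$$

If $g$ does not depend on feature $j$, then $A_j=0$. If $g=f$ is Boolean, then $A_j$ is the quantity in (4).

**Theorem S.1.** *Suppose $\Pr[M(X)\ne Y]\le\epsilon$. Let $\tau>0$, $B\ge1$ and $\alpha=\tau/(8(\epsilon+\tau))$. Suppose that fixed weights $u_j$ take values in $[0,B]$ and satisfy*

$$|u_j(x)D(x)-D(x^j)|\le\alpha D(x^j)+\beta_j(x), \tag{6}$$

*where $\beta_j\ge0$ and $\sum_x\beta_j(x)\le\tau/8$. If $t\ge70B(\epsilon+\tau)\tau^{-2}\ln(2n/\delta)$, then with probability at least $1-\delta$, every $j$ satisfies*

$$|R_w(j)-A_j|<\tfrac12\max(|A_j|,\tau).$$

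*Proof.* Fix $j$ and put $a=\max(|A_j|,\tau)$. The score is an average of independent copies of $Z_1-Z_0$, where

$$Z_1=u_j(X)\,\mathbf 1[M(X^j)\ne Y],\qquad Z_0=\mathbf 1[M(X)\ne Y].$$

Let $e=\mathbb EZ_0=\frac12\mathbb E[1-g(X)M(X)]\le\epsilon$, and let $h(x)=\frac12(1-g(x)M(x^j))\in[0,1]$. Then $\mathbb EZ_1=\sum_xu_j(x)D(x)h(x)$. Substituting $x^j$ for $x$ gives

$$\sum_xD(x^j)h(x)=\tfrac12\sum_xD(x)\big(1-g(x^j)M(x)\big)=e+A_j.$$

Multiply (6) by $h(x)$ and sum over $x$. Since $\tau/(\epsilon+\tau)\le a/(\epsilon+a)$, we obtain

$$|\mathbb ER_w(j)-A_j|=|\mathbb EZ_1-e-A_j|\le\alpha(\epsilon+a)+\tau/8\le a/4. \tag{7}$$

In particular, $\mathbb EZ_1\le\epsilon+5a/4$. Both $Z_0$ and $Z_1$ are nonnegative, so

$$\mathbb E(Z_1-Z_0)^2\le B\,\mathbb EZ_1+e\le2B(\epsilon+a).$$

Also, $Z_1-Z_0$ lies in $[-1,B]$. Bernstein's inequality with $H=2B$ and $s=a/4$ yields

$$\Pr\big[|R_w(j)-\mathbb ER_w(j)|\ge a/4\big]\le2\exp\left(-\frac{ta^2}{70B(\epsilon+a)}\right)\le\frac\delta n.$$

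The last step uses $a\ge\tau$ and the fact that $a^2/(\epsilon+a)$ increases with $a$. Combining this with (7) and a union bound over $j$ proves the theorem. □

Consider an $(I,\epsilon)$-instance with $\tau=I-2\epsilon>0$. Every relevant feature has

$$A_j=I_j-2\Pr[j\text{ pivotal},\ M\text{ wrong}]\ge\tau,$$

and $\epsilon+\tau\le I$. Theorem S.1 then separates the scores at $\tau/2$. To prove Theorems 3.1 and 3.2, it remains to construct weights satisfying (6) with $B\le2\rho$. We allow failure probability $\delta/2$ for this step and $\delta/2$ for Theorem S.1.

If each label is independently reversed with probability $\eta<1/2$, then $g=(1-2\eta)f$, and every $A_j$ is multiplied by $1-2\eta$. Such noise increases the sample size, but the score still works whenever the error of $M$ relative to $f$ is below $I/2$.

## S.2. Estimating the Weights

*Proof of Theorem 3.1.* Let the first sample have size $t_0\ge54\rho\alpha^{-2}\ln(4n/\delta)$. Since $\alpha\ge\tau/(8I)$ and $I\le 1$, the required size is within (5).

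Let $p_j$ be the distribution of feature $j$. Its rarer value has probability at least $1/(2\rho)$. By the multiplicative Chernoff bound, the empirical frequency of that value has relative error at most $\alpha/3$, except with probability $2\exp(-t_0\alpha^2/(54\rho))\le\delta/(2n)$. The other value has the same absolute error, so its relative error is no larger.

Hence, with probability at least $1-\delta/2$, every $u_j(x)$ differs from $p_j(-x_j)/p_j(x_j)=D(x^j)/D(x)$ by a factor in

$$\left[\frac{1-\alpha/3}{1+\alpha/3},\ \frac{1+\alpha/3}{1-\alpha/3}\right]\subseteq[1-\alpha,\,1+\alpha].$$

This gives (6) with $\beta_j=0$ and $B=2\rho$. □

For Markov random fields we use the following case of Theorem 3.1 of Klivans & Meka (2017). Write $\sigma(s)=1/(1+e^{-s})$.

**Theorem (Klivans & Meka).** *Let $(\Phi,\ell)\in[-1,1]^k\times\{0,1\}$ satisfy $\mathbb E[\ell\mid\Phi]=\sigma(c\cdot\Phi)$, where $\|c\|_1\le\Lambda$ for a known $\Lambda\ge1$. Given $T=O(\Lambda^2\zeta^{-2}\ln(k/(\delta\zeta)))$ independent examples, an algorithm running in time $O(kT)$ finds, with probability at least $1-\delta$, a vector $\hat c$ such that $\mathbb E(\sigma(\hat c\cdot\Phi)-\sigma(c\cdot\Phi))^2\le\zeta$.*

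*Proof of Theorem 3.2.* In case 1, use the exact ratios as weights.

In case 2, the conditional probability that $X_j=1$, given the other features, is

$$\sigma\Big(2\sum_{U\ni j}c_U\chi_{U\setminus\{j\}}(X)\Big).$$

Apply the quoted theorem to each $j$, using the same unlabeled sample. Let $\Phi$ list the at most $n^{r-1}$ monomials of degree below $r$ in the other features. Take $\Lambda=\max(1,2\lambda)$, $\zeta=\tau^2/(64(1+\rho)^4)$ and failure probability $\delta/(2n)$. Since $\Lambda^2\le\rho$, the stated number of unlabeled examples suffices.

Let $\pi_j(x)=D(x)/(D(x)+D(x^j))$ be the conditional probability of the observed value $x_j$. The regression gives an estimate $\hat\pi_j\le1$ with $\mathbb E(\hat\pi_j-\pi_j)^2\le\zeta$. Because $\pi_j\ge1/(1+\rho)$, we may replace $\hat\pi_j$ by $\max(\hat\pi_j,1/(1+\rho))$ without increasing the error.

Put $u_j=1/\hat\pi_j-1\in[0,\rho]$. The exact ratio is $1/\pi_j-1$, so

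$$\sum_x|u_j(x)D(x)-D(x^j)|=\mathbb E\,\frac{|\hat\pi_j-\pi_j|}{\hat\pi_j\pi_j}\le(1+\rho)^2\sqrt\zeta=\frac\tau8.$$

Thus (6) holds with $B=\rho$. □

## S.3. Unrestricted Dependence

*Proof of Theorem 3.3.* Fix $j$. Let $Z\in\{1,0,-\kappa\}$ be the contribution of one example to $N_+(j)-\kappa N_-(j)$, and let $\mu=\mathbb EZ$.

Partition the inputs into pairs $\{x,x^j\}$. Consider a pair with masses $p$ and $q$. Let $e$ be the mass within the pair on which $M$ is wrong, and let $c$ be the pair's contribution to $\mu$. There are four cases.

1. Both $f$ and $M$ are constant on the pair. Then $c=0$.
2. Only $f$ is constant. Then $M$ is wrong at exactly one point, say the one with mass $q$. Hence $e=q$ and $c=p-\kappa q\in[-\kappa e,(\rho-\kappa)e]$.
3. Only $M$ is constant. Then $c=0$. The model is wrong at exactly one point, so $(1+\rho)e\ge p+q$.
4. Neither is constant. Then $M$ is right at both points or wrong at both, and in either event $c=p+q-(1+\kappa)e$.

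If $j$ is irrelevant, only cases 1 and 2 occur, so $\mu\le(\rho-\kappa)\epsilon$. In all four cases,

$$c\ge(p+q)\,\mathbf 1[f(x)\ne f(x^j)]-(1+\rho)e.$$

If $j$ is relevant, summing over the pairs gives $\mu\ge I-(1+\rho)\epsilon$. The two bounds on $\mu$ differ by $\tau$. Let $\mu_*\le I$ be their midpoint, and put $s=|\mu-\mu_*|\ge\tau/2$.

We have $\Pr[Z=-\kappa]\le\epsilon$ and $(1+\kappa)\epsilon\le(1+\rho)\epsilon<I$. Therefore

$$\mathbb EZ^2=\mu+\kappa(1+\kappa)\Pr[Z=-\kappa]\le(I+s)+\kappa I\le\kappa(2I+s).$$

Apply Bernstein's inequality with $H=2\kappa$. The probability that $R_\kappa(j)$ fails to lie strictly on the same side of $\mu_*$ as $\mu$ is at most

$$\exp\left(-\frac{ts^2}{4\kappa(I+s)}\right)\le\exp\left(-\frac{t\tau^2}{24\kappa I}\right)\le\frac\delta n.$$

Here we used $s\ge\tau/2$ and $\tau\le I$. A union bound over $j$ finishes the proof. □

## S.4. Lower Bounds

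The proof divides the inputs into many cells and chooses the target independently in each. A small sample almost never visits a cell twice, so its labels look noisy even though the target is deterministic. We choose this apparent noise so that it nearly conceals the set of relevant features.

*Proof of Theorem 4.1.* Put

$$L=\frac{n\rho}{\tau\delta},\qquad d=\lceil6\log_2L\rceil,\qquad N=2^d\ge L^6.$$

We may assume $t\le L^2$, since otherwise the bound already holds. Let $b$ be the least odd integer with $b\ge(1-I)^{-2}$. Then $b\le3(1-I)^{-2}$ and $d\le10\ln L$, so $m=n-bd\ge n/2$.

**Cells.** Write an input as $(z,v)$, where $v\in\{-1,1\}^m$ and $z$ consists of $d$ blocks of $b$ features. The vector $z$ will always be uniform. Its *cell* $c(z)$ is the list of the $d$ block majorities, which is uniform over $N$ values.

For each hypothesis $j\in[m]$, we build a random instance. Independently for each cell $c$, draw a *tag*, whose law does not depend on $j$. The tag determines a Boolean function $G_c$ of $v$. Given the tag, draw a Boolean function $F_c$ of $v$ and a distribution $Q_c$ for $v$. Set

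$$M(z,v)=G_{c(z)}(v)\prod_iz_i,\qquad f(z,v)=F_{c(z)}(v)\prod_iz_i,\qquad v\mid z\sim Q_{c(z)}.$$

Flipping one feature of $z$ changes the cell with probability $\binom{b-1}{(b-1)/2}2^{1-b}\le b^{-1/2}\le1-I$. Whenever the cell is unchanged, $f$ changes sign. Every feature of $z$ therefore has influence at least $I$.

We use two constructions. Both have parameters

$$a=I+4\tau\le1,\qquad\theta=12\tau/a\le\tfrac12.$$

In both, $F$ is a signed parity of a subset of a set $S_j\subseteq[m]$.

**Construction 1: setting (a) with $\rho\ge3$.** Let $S_j=\{j\}$ and $p=1/(1+\rho)\le1/4$. The tag is trivial and $G=1$. Under $Q$, the features are independent, each equal to $-1$ with probability $p$. With probability $1-a$, put $F=1$. Otherwise put $F=\xi v_j$, where $\xi$ is a random sign with mean $\theta$.

The distribution $D$ is a fixed $\rho$-bounded product distribution. The expected influence of $v_j$ is $a\ge I+\tau$. The expected error is

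$$\tfrac a2\big(1-\theta(1-2p)\big)\le\tfrac12(a-6\tau)=(I-2\tau)/K.$$

**Construction 2: setting (a) with $\rho<3$, and setting (b).** Let $S_j=[m]\setminus\{j\}$ and $p=1/K$. With probability $1-a$, the tag is *idle*, $F=G=1$, and $Q$ is uniform. Otherwise the tag is a uniformly random set $U\subseteq[m]$, and $G=\chi_U$. In that case we choose $(F,Q)$ as follows.

* If $j\notin U$, then with probability $\theta$ put $F=G$ and let $Q$ be uniform.
* In all remaining cases, consider the joint law of a uniform $v$ and a sign $\xi$ under which $\xi\chi_{S_j}(v)G(v)=-1$ with probability $p$, independently of $v$. Draw $\xi$ from its marginal. Put $F=\xi\chi_{S_j}$, and let $Q$ be the conditional law of $v$ given $\xi$.

In the second item, $Q$ is uniform if $U=S_j$. If $U\ne S_j$, then $\xi$ is uniform, and the density of $Q$ relative to the uniform distribution takes the values $2p$ and $2(1-p)$. The density of $D$ therefore always lies in $[2p,2(1-p)]$, so $D$ is $(K-1)$-bounded. It is uniform in setting (a) and $\rho$-bounded in setting (b).

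The expected error is $ap(1-\theta/2)=(I-2\tau)/K$. In a cell that is not idle, $F$ omits a feature $i\in S_j$ exactly when the first item is used and $i\notin U$. This has probability $\theta/4$. The expected influence of $v_i$ is thus $a(1-\theta/4)=I+\tau$.

**The instances are valid.** In both constructions, the error and the influences of the features in $S_j$ are averages of $N$ independent variables in $[0,1]$. Their expectations meet the requirements of an $(I,\epsilon)$-instance with slack at least $\tau/K\ge1/L$. By Hoeffding's inequality, the probability that some requirement fails is at most

$$(m+1)e^{-2N/L^2}\le Le^{-2L^4}\le\delta/2.$$

Outside this event, the relevant features are exactly those of $z$ together with $S_j$.

Let $E_j$ be the event that the algorithm ranks these features above all others. Under hypothesis $j$, it has probability at least $1-3\delta/2$. No set $S_j$ contains another, so the events $E_1,\dots,E_m$ are disjoint.

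**Redrawing the cells.** Reveal all the tags to the algorithm. They determine $M$. In setting (a), revealing $D$ adds nothing, since $D$ is the same under every hypothesis.

Now modify the experiment by drawing a fresh pair $(F,Q)$ for each example, given the tag of its cell. Let $P_j$ be the resulting joint law of the tags and the examples. Conditional on the examples falling in distinct cells, the original and modified experiments have the same law. Some cell repeats with probability at most $t^2/(2N)\le\delta/2$. Hence

$$P_j(E_j)\ge1-2\delta. \tag{8}$$

**Each example carries little information.** Under $P_j$, the examples are independent given the tags. Given the tags and $z$, the law of $v$ does not depend on $j$: it is the fixed product law in Construction 1 and is uniform in Construction 2. Only the indicator that the label differs from $M(z,v)$ carries information about $j$. We use the bound

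$$\mathrm{KL}(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(q'))\le\frac{(q-q')^2}{q'(1-q')}.$$

In Construction 1, the indicator has parameter $a(1-\theta v_j)/2\in[a/4,3/4]$. The parameters under hypotheses $j$ and 1 differ only when $v_j\ne v_1$, which has probability at most $2/\rho$. They then differ by $a\theta=12\tau$. The expected divergence per example is at most

$$\frac2\rho\cdot\frac{16(12\tau)^2}{a}\le\frac{4608\,\tau^2}{\rho I}.$$

In Construction 2, the parameter is 0 in an idle cell. In any other cell it is $p(1-\theta\mathbf 1[j\notin U])\in[p/2,1/2]$. Since $p\le2/\rho$, the expected divergence per example is at most

$$a\cdot\frac{4(p\theta)^2}{p}=\frac{576\,p\tau^2}{a}\le\frac{1152\,\tau^2}{\rho I}.$$

The chain rule now gives, in both constructions,

$$\mathrm{KL}(P_j\,\|\,P_1)\le\frac{5000\,t\tau^2}{\rho I}. \tag{9}$$

**Conclusion.** By (8) and disjointness, some $j\ne1$ has $P_1(E_j)\le2\delta/(m-1)\le8\delta/n$. On the other hand, $P_j(E_j)\ge3/4$. Applying the data processing inequality to the event $E_j$ gives

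$$\mathrm{KL}(P_j\,\|\,P_1)\ge\frac34\ln\frac n{8\delta}-\ln2\ge\frac14\ln\frac n\delta,$$

where the last step uses $n/\delta\ge480$. Comparing this with (9) proves the theorem. □

*Proof of Corollary 4.2.* Take $\delta=1/8$ and $\tau=8n\rho\exp(-(1-I)^2n/60)$. For large $n$, the hypotheses of Theorem 4.1 hold. Since $\epsilon\ge I/K$, every $(I,(I-\tau)/K)$-instance is an $(I,\epsilon)$-instance. The theorem therefore gives $t=\Omega(\tau^{-2})=2^{\Omega(n)}$. □
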